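\documentclass[11pt]{scrartcl}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{{\rm(\alph{enumi})}}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\Aad}{\mathfrak A_{ad}}
\newcommand{\weak}{\overset{*}{\rightharpoonup}}
\DeclareMathOperator{\dist}{dist}

\title{Coefficient control for fractional and regional fractional $p$-Laplace equations: Endpoint convergence and error estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

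\begin{document}
\maketitle

\noindent{\bf Abstract}\quad
We consider the control of the coefficient in a fractional or regional fractional $p$-Laplace equation of order $s$, with $p>2$, $L^2$ data and coefficients between two positive constants, on a bounded Lipschitz open set. Antil and Warma introduced an $(\eps,n)$-regularization of this problem. They proved subsequential convergence of the optimal states in $W^{t,2}$ for $t<s$, and left open even their boundedness in $W^{s,2}$. We prove boundedness and strong subsequential convergence in $W^{s+\sigma,2}$ for some $\sigma>0$. We also bound the error of the states, uniformly in the control, and the error of the optimal value. The rate is algebraic in $n$. In $\eps$ it is $\eps^{p/4}|\log\eps|^{1/2}$ for $p\le4$ and $\eps$ for $p>4$. For the energy error this dependence on $\eps$ is the best possible over bounded sets of data, logarithm included. For the regional operator with $\frac1p<s\le\frac12$ the limit problem has no boundary condition. We give a modified regularization which recovers the Dirichlet problem with the same estimates.

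\medskip
\noindent{\bf AMS subject classification}\quad 35R11, 35B65, 49J20, 49J45.

\section{Introduction}

Fix a bounded open set $\Om\subset\RR^N$ with Lipschitz boundary, exponents $0<s<1$ and $2<p<\infty$, and data $f,\xi\in L^2(\Om)$. Our subject is the {\bf optimal control problem (OCP)}
\begin{equation}\label{cost}
\mbox{Minimize}\left\{\mathbb I(\kappa,u):=\frac12\int_\Om|u-\xi|^2\,dx+\int_\Om|\nabla\kappa|\right\}
\end{equation}
under the {\bf state constraint}
\begin{equation}\label{state}
\mathcal L(\kappa,u)+u=f\quad\mbox{in }\Om,
\end{equation}
where, with a normalizing constant $C_{N,p,s}>0$,
\begin{equation}\label{op}
\mathcal L(\kappa,u)(x):=C_{N,p,s}\,{\rm P.V.}\int_\Lambda\kappa(x-y)|u(x)-u(y)|^{p-2}\frac{u(x)-u(y)}{|x-y|^{N+sp}}\,dy .
\end{equation}
The choice $\Lambda=\Om$, with $u=0$ on $\partial\Om$, gives the {\bf regional} problem. The choice $\Lambda=\RR^N$, with $u=0$ outside $\Om$, gives the {\bf fractional} problem. The {\bf control constraints} are
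\begin{equation}\label{adm}
\kappa\in\Aad:=\Big\{\eta\in L^\infty(\RR^N):\ \eta\mbox{ even},\ \eta|_\Om\in BV(\Om),\ \xi_1\le\eta\le\xi_2\mbox{ a.e.}\Big\},
\end{equation}
with bounded $\xi_2\ge\xi_1\ge\alpha>0$. We impose the bounds on all of $\RR^N$ because \eqref{op} evaluates $\kappa$ at differences of points.

This problem was introduced by Antil and Warma \cite{AW}, after the work of Casas, Kogut and Leugering \cite{CKL} on the local $p$-Laplacian. To remove the degeneracy and work in a Hilbert space, they replace $\mathcal L$ by
\begin{equation}\label{op-reg}
C_{N,p,s}\,{\rm P.V.}\int_\Lambda\kappa(x-y)\left[\eps+\mathcal F_n\left(\frac{|u(x)-u(y)|^2}{|x-y|^{2s}}\right)\right]^{\frac{p-2}2}\frac{u(x)-u(y)}{|x-y|^{N+2s}}\,dy,
\end{equation}
where $\mathcal F_n$ is a truncation at height $n^2+1$. This defines the {\bf regularized optimal control problem (ROCP)}. For $p=2$ the two operators coincide, which is why we take $p>2$.

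Their main result \cite[Theorem 3.7]{AW} says that, for the regional operator with $s>\frac12$, solutions of the {\bf ROCP} converge along subsequences to solutions of the {\bf OCP}, the states converging in $W^{t,2}_0(\Om)$. The fractional operator is discussed in \cite[Section 7]{AW}. The theorem is worded for $\frac12<t\le s$, but for $p>2$ its proof needs $t<s$. Even the boundedness of the states in $W_0^{s,2}(\Om)$, the space in which the {\bf ROCP} is posed, is left open in \cite[Remarks 5.6 and 6.2]{AW}. The obstruction is that $W^{s,p}(\Om)\not\subset W^{s,2}(\Om)$, see \cite{MiSi}. No rate is given, and the regional problem with $s\le\frac12$ is not treated.

We improve this theorem in three ways, with no further regularity of $\Om$, $f$ or $\kappa$.
\begin{itemize}
\item {\em The endpoint.} The optimal states are bounded, and converge strongly along subsequences, in $W^{s+\sigma,2}$ for some $\sigma>0$.
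\item {\em Rates.} The $L^2$ error of the states, uniformly in $\kappa$, and the error of the optimal value are $O(\omega_p(\eps)+n^{-\theta})$ for some $\theta>0$, where
\begin{equation}\label{omega}
\omega_p(\eps):=\begin{cases}\eps^{p/4}\ell_\eps^{1/2}&\mbox{if }2<p\le4,\\ \eps&\mbox{if }p>4,\end{cases}
\qquad \ell_\eps:=1+\log\frac1\eps .
\end{equation}
This follows from an estimate of the energy error whose dependence on $\eps$ is optimal over bounded sets of data. For $p\le4$ we also find the optimal rate in $\eps$ for the $W^{s,2}$ norm, namely $(\eps\ell_\eps)^{1/2}$.
\item {\em The range of $s$.} These results hold for all $s$ in the fractional case. In the regional case they hold exactly when $s\notin(\frac1p,\frac12]$. In the remaining interval the {\bf ROCP} converges instead to the problem with no boundary condition. Making the regularized states vanish on a strip of width $n^{-1/(N+1)}$ restores the Dirichlet problem and all the estimates.
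\end{itemize}

The main tool is a gain of differentiability up to the boundary, uniform in $\eps$ and $n$. That nonlocal equations with measurable kernels gain differentiability was discovered by Kuusi, Mingione and Sire \cite{KMS}; see also \cite{ABES}. Interior results for $p$-growth, including the regional operator, are due to Schikorra \cite{Sch} and to Lee and Song \cite{LS}. For the exterior Dirichlet condition, global results are known for linear and semilinear problems \cite{DMN,MeSa} and, by difference quotients, for quasilinear ones \cite{BLN}. We need an estimate which covers the regional boundary condition and does not deteriorate when the growth changes between $2$ and $p$. We obtain it from a version of Widman's hole-filling argument \cite{Wid}, carried out in the variable $|x-y|$.

For the local $p$-Laplacian, errors of related truncations are estimated in \cite{DFTW,BDS} under higher integrability of the gradient or the flux. From \cite{DFTW} we borrow the idea of comparing the energies through a function on which the truncation is inactive. The dependence of nonlocal states on weakly$^\star$ converging coefficients is studied in \cite{FRS,BE}.

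Section \ref{s:prelim} collects notation and elementary inequalities, and Section \ref{s:main} states the results. The uniform regularity is proved in Section \ref{s:reg} and the error estimates in Section \ref{s:err}. Section \ref{s:ocp} treats the control problems, and Section \ref{s:sharp} the lower bounds.

\section{Notation and Preliminaries}\label{s:prelim}

\subsection{The fractional order Sobolev spaces}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\Om)$. When $\Lambda=\RR^N$, functions on $\Om$ are extended by zero. On $(\Om\times\Lambda)\cup(\Lambda\times\Om)$ we set
\[
\rho:=|x-y|,\qquad Dv(x,y):=\frac{v(x)-v(y)}{\rho^s},\qquad d\nu:=\frac{dx\,dy}{\rho^N}.
\]
For $0<t<1$ and $1<q<\infty$ the usual norm of $W^{t,q}(\Lambda)$ is then given by
\[
\|v\|_{W^{t,q}(\Lambda)}^q=\int_\Om|v|^q\,dx+\int\rho^{(s-t)q}|Dv|^q\,d\nu .
\]
The closure of $\mathcal D(\Om)$ in $W^{s,q}(\Om)$ is denoted by $W_0^{s,q}(\Om)$. The space $W_0^{s,q}(\overline\Om)$ consists of the elements of $W^{s,q}(\RR^N)$ which vanish outside $\Om$. Both spaces contain the Lipschitz functions with compact support in $\Om$.

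For $w\ge0$ on $\Om$ and $g\ge0$ on $(0,\infty)$, polar coordinates give
\begin{equation}\label{polar}
\int g(\rho)\big(w(x)+w(y)\big)\,d\nu\le C\int_\Om w\,dx\int_0^\infty g(t)\frac{dt}t .
\end{equation}
In particular, for $r,q>0$,
\begin{equation}\label{tail}
\int g(\rho)\,d\nu\le C\int_0^\infty g(t)\frac{dt}{t},\qquad \int_{\{\rho\ge r\}}|Dv|^q\,d\nu\le C(N,s,q)\,r^{-sq}\int_\Om|v|^q\,dx .
\end{equation}

Put $d(x):=\dist(x,\RR^N\setminus\Om)$ and $\Om_r:=\{x\in\Om:d(x)<r\}$. Since $\partial\Om$ is Lipschitz, there is $c_0>0$ such that for $x\in\Om$, $z\in\partial\Om$ and $0<t\le r\le8$,
\begin{equation}\label{geom}
\begin{aligned}
|\Om\cap B(x,r)|&\ge c_0r^N,&\qquad |B(z,r)\setminus\Om|&\ge c_0r^N,\\
|\Om_t\cap B(z,r)|&\ge c_0tr^{N-1},& |\Om_r|&\le r/c_0 .
\end{aligned}
\end{equation}

For the next facts see \cite[Theorems 1.4.2.4 and 1.4.4.4]{Gris}, \cite{Dyda} and \cite[Theorem 7.1]{NPV}.

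\begin{theorem}\label{known}
Let $\Om$ be a bounded Lipschitz open set, $0<s<1$ and $1<q<\infty$.
\begin{enumerate}
\item If $sq\le1$, then $W_0^{s,q}(\Om)=W^{s,q}(\Om)$.
\item If $sq>1$ and $v\in W_0^{s,q}(\Om)$, then $v/d^s\in L^q(\Om)$. In particular $1\notin W^{s,q}_0(\Om)$.
\item The embedding $W^{s,q}(\Om)\hookrightarrow L^q(\Om)$ is compact.
\end{enumerate}
\end{theorem}

\subsection{Functions of bounded variation}

We denote the total variation of $\kappa$ in $\Om$ by $\int_\Om|\nabla\kappa|$. Suppose that $\kappa_k\weak\kappa$ in $L^\infty(\RR^N)$ and that the total variations are bounded. By compactness and lower semicontinuity in $BV(\Om)$ \cite[Chapter 3]{AFP},
\begin{equation}\label{BV}
\kappa_k\to\kappa\ \mbox{ in }L^1(\Om),\qquad\int_\Om|\nabla\kappa|\le\liminf_{k\to\infty}\int_\Om|\nabla\kappa_k| .
\end{equation}

\subsection{The regularized nonlinearity}

For $n\in\NN=\{1,2,\dots\}$ let $\mathcal F_n\in C^1([0,\infty))$ be nondecreasing, with $\mathcal F_n(t)=t$ for $t\le n^2$ and $\mathcal F_n(t)=n^2+1$ for $t\ge n^2+1$. We require monotonicity explicitly. It makes the operator \eqref{op-reg} monotone, a property on which \cite{AW} also relies. Set $\mathcal F_\infty(t):=t$. For $\eps\in[0,1]$ and $n\in\NN\cup\{\infty\}$ define
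\[
b_{\eps,n}(z):=\big(\eps+\mathcal F_n(z^2)\big)^{\frac{p-2}2},\qquad a_{\eps,n}(z):=b_{\eps,n}(z)z,\qquad\Phi_{\eps,n}(z):=\int_0^za_{\eps,n}(t)\,dt .
\]
We omit the indices when they are fixed.

\begin{lemma}\label{phi}
The function $\Phi$ is even and convex. The following hold for $z,w\in\RR$, with $c,C>0$ depending only on $p$.
\begin{enumerate}
\item $\Phi(\lambda z)\le\lambda^2\Phi(z)$ for $0\le\lambda\le1$, and $\Phi(\lambda z)\le C\lambda^p\Phi(z)$ for $\lambda\ge1$. Moreover $\Phi(z+w)\le C(\Phi(z)+\Phi(w))$ and $\Phi(z)\le a(z)z\le C\Phi(z)$.
\item $|a(z)w|\le C\big(\eta\Phi(z)+\eta^{1-p}\Phi(w)\big)$ for $0<\eta\le1$.
\item $\Phi(z)\le C(1+|z|^p)$, and $|z|^p\le C\Phi(z)$ if $|z|\le2n$. Moreover $z^2\le\lambda^2(1+C\lambda^{-p}\Phi(z))$ for $0<\lambda\le1$.
\item $(a(w)-a(z))(w-z)\ge\frac12(b(w)+b(z))(w-z)^2$. If $n=\infty$, the right side is at least $c|w-z|^p$.
\item If $n=\infty$ and $\eps>0$, then $c\,\eps(\eps+z^2)^{\frac{p-4}2}\le b(z)-|z|^{p-2}\le C\eps(\eps+z^2)^{\frac{p-4}2}$.
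\end{enumerate}
\end{lemma}

\begin{proof}
The function $b$ is even and nondecreasing in $|z|$, so $\Phi$ is convex. From
\[
\min\{t,n^2\}\le\mathcal F_n(t)\le2\min\{t,n^2\}
\]
we get $b(\lambda z)\le C\lambda^{p-2}b(z)$ for $\lambda\ge1$. These facts give the two scaling inequalities in (a). The rest of (a) follows from $\Phi(z+w)\le\Phi(2z)+\Phi(2w)$ and $\Phi(z)\le a(z)z\le\Phi(2z)$.

For (b), apply $|a(z)w|\le a(z)z+a(w)w$ with $w/\eta$ in place of $w$. For (c), note that $b(z)\le(1+2z^2)^{(p-2)/2}$, and that $b(z)\ge\lambda^{p-2}$ whenever $0\le\lambda\le\min\{|z|,n\}$. The two sides of the first inequality in (d) differ by $\frac12(b(w)-b(z))(w^2-z^2)\ge0$, and $b(w)+b(z)\ge(|w-z|/2)^{p-2}$ if $n=\infty$. Finally, $1-t^{(p-2)/2}$ is comparable to $1-t$ on $[0,1]$, and $t=z^2/(\eps+z^2)$ gives (e).
\end{proof}

\section{The main results}\label{s:main}

The following hypotheses are in force from now on. The space $X$ is used for the state equation and the space $X_n$, $n\in\NN$, for its regularization.

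\begin{assumption}\label{ass}
The set $\Om\subset\RR^N$, $N\ge1$, is bounded and open with Lipschitz boundary, and $2<p<\infty$. There are constants $\alpha,\beta$ with $0<\alpha\le\xi_1\le\xi_2\le\beta$, and $\Aad\ne\emptyset$. With $\delta_n:=n^{-1/(N+1)}$, one of the following cases holds:
\[
\begin{array}{lllll}
{\rm(R1)}&\Lambda=\Om,&\frac12<s<1,&X=W_0^{s,p}(\Om),&X_n=W_0^{s,2}(\Om);\\[3pt]
{\rm(R2)}&\Lambda=\Om,&0<s\le\frac12,&X=W^{s,p}(\Om),&X_n=W_0^{s,2}(\Om)=W^{s,2}(\Om);\\[3pt]
{\rm(R3)}&\Lambda=\Om,&\frac1p<s\le\frac12,&X=W_0^{s,p}(\Om),&X_n=\{v\in W^{s,2}(\Om):v=0\mbox{ on }\Om_{\delta_n}\};\\[3pt]
{\rm(F)}&\Lambda=\RR^N,&0<s<1,&X=W_0^{s,p}(\overline\Om),&X_n=W_0^{s,2}(\overline\Om).
\end{array}
\]
\end{assumption}

The cases (R1) and (F) are those of \cite{AW}. We fix $M\ge1$ with $\|f\|,\|\xi\|\le M$. Unless we say otherwise, $c$ and $C$ denote positive constants depending only on $\Om,s,p,\alpha,\beta$. Constants $C_M$ may also depend on $M$.

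\subsection{The state equations}

Let $\kappa$ be even and measurable with $\alpha\le\kappa\le\beta$, and put $K(x,y):=\frac12C_{N,p,s}\kappa(x-y)$.

\begin{definition}
For $\eps\in(0,1]$ and $n\in\NN$, the regularized state $u_{\eps,n}=u_{\eps,n}(\kappa)$ is the function $v\in X_n$ such that
\begin{equation}\label{weakform}
\int K\,a_{\eps,n}(Dv)\,D\varphi\,d\nu=\langle f-v,\varphi\rangle\qquad\mbox{for all }\varphi\in X_n .
\end{equation}
The state $u=u(\kappa)$ is defined in the same way, with $X$ and $a_{0,\infty}(z)=|z|^{p-2}z$ in place of $X_n$ and $a_{\eps,n}$.
\end{definition}

These functions exist and are unique by Proposition \ref{wellposed}. Our first theorem answers the question in \cite[Remark 6.2]{AW}.

\begin{theorem}[\bf Uniform regularity]\label{T-reg}
There is $\sigma>0$, depending only on $\Om,s,p,\alpha,\beta$, such that $s+2\sigma<1$ and, for all $\kappa$ as above, $\eps\in(0,1]$ and $n\in\NN$,
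\[
\|u_{\eps,n}\|_{W^{s+2\sigma,2}(\Lambda)}+\|u\|_{W^{s+2\sigma,2}(\Lambda)}\le C_M .
\]
\end{theorem}

As in \cite{AW}, we compare $Du_{\eps,n}$ with $Du$ in $L^p(\nu)$ after removing a level set. Let $\chi_{\eps,n}$ be the characteristic function of $\{|Du_{\eps,n}|\le\sqrt{n^2+1}\}$, and define the {\bf energy error}
\[
\mathbb E_{\eps,n}:=\|u_{\eps,n}-u\|^2+\int|\chi_{\eps,n}Du_{\eps,n}-Du|^p\,d\nu+\int(1-\chi_{\eps,n})\Phi_{\eps,n}(Du_{\eps,n})\,d\nu .
\]

\begin{theorem}[\bf Error estimates]\label{T-err}
There is $\theta>0$, depending only on $\Om,s,p,\alpha,\beta$, such that for all $\kappa$ as above, $\eps\in(0,1]$ and $n\in\NN$, in the notation \eqref{omega},
\begin{align}
\mathbb E_{\eps,n}^{1/2}&\le C_M\big(\omega_p(\eps)+n^{-\theta}\big),\label{err1}\\
\|u_{\eps,n}-u\|_{W^{s,2}(\Lambda)}&\le C_M\big(\eps^{\min\{\frac12,\frac2p\}}\ell_\eps^{1/2}+n^{-\theta}\big).\label{err2}
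\end{align}
\end{theorem}

\subsection{The optimal control problem and its regularization}

The {\bf OCP} consists in minimizing $\mathbb I(\kappa,u(\kappa))$ over $\Aad$, and the {\bf ROCP} in minimizing $\mathbb I(\kappa,u_{\eps,n}(\kappa))$ over $\Aad$. The next result is our improvement of \cite[Theorem 3.7]{AW}.

\begin{theorem}[\bf Convergence of the ROCP]\label{T-ocp}
Both problems have solutions. Let $\mathbb I_\star$ be the minimum of the {\bf OCP}. For $\eps\in(0,1]$ and $n\in\NN$ let $(\kappa^\star_{\eps,n},u^\star_{\eps,n})$ be any solution of the {\bf ROCP}.
\begin{enumerate}
\item These solutions are bounded in $BV(\Om)\times W^{s+2\sigma,2}(\Lambda)$, and
\begin{equation}\label{value}
\big|\mathbb I(\kappa^\star_{\eps,n},u^\star_{\eps,n})-\mathbb I_\star\big|+\big|\mathbb I(\kappa^\star_{\eps,n},u(\kappa^\star_{\eps,n}))-\mathbb I_\star\big|\le C_M\big(\omega_p(\eps)+n^{-\theta}\big).
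\end{equation}
\item Every sequence $(\eps,n)\to(0,\infty)$ has a subsequence along which $\kappa^\star_{\eps,n}\weak\kappa_\star$ in $L^\infty(\RR^N)$ for some $\kappa_\star$. For any such subsequence, $\kappa_\star$ and $u_\star:=u(\kappa_\star)$ solve the {\bf OCP}, and
\begin{align}
&(\kappa^\star_{\eps,n},u^\star_{\eps,n})\to(\kappa_\star,u_\star)\quad\mbox{strongly in }L^1(\Om)\times W^{s+\sigma,2}(\Lambda),\label{c1}\\
&\int_\Om|\nabla\kappa^\star_{\eps,n}|\to\int_\Om|\nabla\kappa_\star|,\label{c2}\\
&\chi_{\eps,n}Du^\star_{\eps,n}\to Du_\star\quad\mbox{strongly in }L^p(\nu),\label{c3}\\
&\int\kappa^\star_{\eps,n}(x-y)\,a_{\eps,n}(Du^\star_{\eps,n})Du^\star_{\eps,n}\,d\nu\to\int\kappa_\star(x-y)|Du_\star|^p\,d\nu.\label{c4}
\end{align}
\end{enumerate}
\end{theorem}

\begin{remark}[Regional case: $s\le\frac12$]
In case (R2) the regularization is that of \cite{AW}, unchanged. If $s\le\frac1p$, then $X=W_0^{s,p}(\Om)$, so the limit is the problem posed in $W_0^{s,p}(\Om)$. If $\frac1p<s\le\frac12$, the limit is a different problem. For example, if $f=1$, then every regularized state equals $1$, and $1\notin W_0^{s,p}(\Om)$. Some modification, such as (R3), is therefore necessary in this range.
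\end{remark}

Our last theorem gives lower bounds. The limits in $n$ which appear in it exist by Proposition \ref{P-n}.

\begin{theorem}[\bf Lower bounds]\label{T-sharp}
Fix an even measurable $\kappa$ with $\alpha\le\kappa\le\beta$. Below, $c>0$ is independent of $\eps$ and $n$.
\begin{enumerate}
\item Let $p>4$ and let $f\in L^2(\Om)$ be nonconstant. Then $\lim_{n\to\infty}\|u_{\eps,n}-u\|\ge c\,\eps$ for all small $\eps$, with $c$ depending also on $f$ and $\kappa$.
\item Let $2<p\le4$. For every small $\eps$ there is $f$ with $\|f\|\le1$ such that
\[
\lim_{n\to\infty}\mathbb E_{\eps,n}^{1/2}\ge c\,\omega_p(\eps),\qquad\lim_{n\to\infty}\|u_{\eps,n}-u\|_{W^{s,2}(\Lambda)}\ge c\,(\eps\ell_\eps)^{1/2}.
\]
There is also $f$ with $\|f\|\le1$ such that $\lim_{n\to\infty}\|u_{\eps,n}-u\|\ge c\,\eps^{p/4}$.
\item In case {\rm(R1)} with $f=1$, we have $\mathbb E_{\eps,n}\ge c\,n^{-\frac{sp-1}{1-s}}$ whenever $\eps$ and $1/n$ are small.
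\end{enumerate}
\end{theorem}

\begin{remark}
Thus \eqref{err1}, and \eqref{err2} for $p\le4$, are optimal in $\eps$ as estimates over $\|f\|\le M$. The power of $\eps$ in \eqref{value} is optimal in the same sense. To see this, take $\xi_1=\xi_2=1$, $e=u_{\eps,n}-u$ and $\xi=u-e/\|e\|$. The two optimal values then differ by at least $\|e\|$. By (c), the decay in $n$ in \eqref{err1} cannot in general be faster than algebraic.

We do not determine the best $\sigma$ and $\theta$. We also do not decide whether \eqref{err2} is optimal for $p>4$, or whether the logarithm is needed in \eqref{value}.
\end{remark}

\section{Proof of Theorem \ref{T-reg}}\label{s:reg}

We shall also use the untruncated state $u_{\eps,\infty}$, $\eps\in(0,1]$. It is defined by \eqref{weakform} in the space
\[
X_\infty:=\{v\in X:Dv\in L^2(\nu)\}.
\]
In this section $u$ stands for any one of $u(\kappa)$, $u_{\eps,n}(\kappa)$ and $u_{\eps,\infty}(\kappa)$. We write $V$ for the corresponding space and $a,\Phi$ for the corresponding functions. The state $u(\kappa)$ has parameters $(\eps,n)=(0,\infty)$.

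\subsection{Well-posedness of the state equations}

\begin{proposition}\label{wellposed}
Each of the three equations has exactly one solution $u\in V$. It is the minimizer over $V$ of
\[
\mathcal J_{\eps,n}(v):=\int K\Phi(Dv)\,d\nu+\tfrac12\|v-f\|^2,
\]
and it satisfies
\begin{equation}\label{energy}
\int K\,a(Du)Du\,d\nu=\langle f-u,u\rangle,\qquad\|u\|^2+\|f-u\|^2\le\|f\|^2,\qquad\int\Phi(Du)\,d\nu\le C_M .
\end{equation}
\end{proposition}

\begin{proof}
In the three situations $\Phi(z)$ is comparable to $|z|^p$, $z^2$ and $z^2+|z|^p$, respectively, with constants depending on $\eps$ and $n$. Jensen's inequality, applied to $v$ minus its mean, gives
\begin{equation}\label{poinc}
\|v\|_{L^p(\Om)}\le C\big(\|Dv\|_{L^p(\nu)}+\|v\|\big).
\end{equation}
Hence $\mathcal J_{\eps,n}$ is coercive, continuous and strictly convex on the reflexive space $V$. It is G\^ateaux differentiable by Lemma \ref{phi}(b) and dominated convergence, and \eqref{weakform} is its Euler equation. The choice $\varphi=u$ gives the identity in \eqref{energy}. In particular $\langle f-u,u\rangle\ge0$, and the two inequalities follow.
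\end{proof}

\subsection{An estimate near the boundary}

Let $\delta:=\delta_n$ in case (R3) with $n<\infty$, and $\delta:=0$ otherwise. Let $q:=2$ in case (R1) and $q:=p$ in case (R3), so that $sq>1$. Put
\[
\gamma:=\min\Big\{s,\,1-s,\,\frac{sq-1}2\Big\},\qquad m(t):=\min\{t,1/t\}^\gamma,
\]
where the third entry of the minimum is omitted in cases (R2) and (F). For $r,R>0$ define
\[
H(r):=\int m(\rho/r)\,\Phi(Du)\,d\nu,\qquad Q(R):=\int_{\{\rho<R\}}(\rho/R)^N\Phi(Du)\,d\nu .
\]
Then $H(r)\le C_M$. Since $\gamma<N$, we also have
\begin{equation}\label{QH}
Q(R)\le\int_{\{\rho<8r\}}(\rho/r)^\gamma\Phi(Du)\,d\nu\le CH(r)\qquad\mbox{for }r\le R\le8r .
\end{equation}

The next lemma is a Hardy inequality at a single scale. The comparison of a boundary layer with a much thinner one goes back to Dyda \cite{Dyda}.

\begin{lemma}\label{hardy}
In cases {\rm(R1)}, {\rm(R3)} and {\rm(F)}, for $0<r\le1$,
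\[
\int_{\Om_{\delta+3r}}\Phi(u/r^s)\,dx\le CH(r)+C_Mr .
\]
\end{lemma}

\begin{proof}
We begin with an observation. Let $E\subset\Om$ and $R>0$. Suppose that for each $x\in E$ the set of $y\in\Lambda\cap B(x,R)$ with $|u(y)|\le|u(x)|/2$ has measure at least $cR^N$. For such $y$ we have $|u(x)|/R^s\le2|Du(x,y)|$. Averaging in $y$ and integrating in $x$, we get
\begin{equation}\label{obs}
\int_E\Phi(u/R^s)\,dx\le CQ(R).
\end{equation}

{\bf Step 1.} In case (F), the second inequality in \eqref{geom} shows that \eqref{obs} applies with $E=\Om_{3r}$ and $R=4r$. The lemma follows from \eqref{QH}.

Consider next case (R3) with $r\le\delta$. Let $x\in\Om_{\delta+3r}\setminus\Om_\delta$. On a shortest segment from $x$ to $\partial\Om$, choose $x'$ with $d(x')=\delta-r/2$. Then $B(x',r/2)\subset\Om_\delta\cap B(x,4r)$, and $u=0$ on $\Om_\delta$. So \eqref{obs} applies with $R=4r$, and the lemma follows again.

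{\bf Step 2.} There remain cases (R1) and (R3) with $r>\delta$. Set
\[
h(R):=\int_{\Om_R}\Phi(u/R^s)\,dx,\qquad0<R\le4 .
\]
It suffices to estimate $h(4r)$. The function $h$ is bounded, because $h(R)\le\int_\Om\Phi(u/d^s)\,dx<\infty$. The finiteness follows from Theorem \ref{known}(b) with exponent $p$ if $n=\infty$, and with exponent $2$ in case (R1) if $n<\infty$. In case (R3) with $n<\infty$ it follows from $u=0$ on $\Om_\delta$.

We claim that for $0<\vartheta<1$ and $0<R\le4$, with constants independent of $\vartheta$,
\begin{equation}\label{thin}
\int_{\Om_{\vartheta R}}\Phi(u/R^s)\,dx\le C\vartheta^{sq}h(\vartheta R)+CQ(2R)+C_MR .
\end{equation}
In case (R1) this follows from $\Phi(\vartheta^sz)\le\vartheta^{2s}\Phi(z)$.

In case (R3) we may assume $\vartheta R>\delta$, since otherwise the left side is zero. Let $E:=\{|u|>n\delta^s\}$ if $n<\infty$, and $E:=\emptyset$ if $n=\infty$. Outside $E$ the function $z=u/(\vartheta R)^s$ satisfies $|z|\le n$. By Lemma \ref{phi}(c),
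\[
\Phi(\vartheta^sz)\le C(1+\vartheta^{sp}|z|^p)\le C+C\vartheta^{sp}\Phi(z).
\]
So $\Om_{\vartheta R}\setminus E$ contributes at most $CR+C\vartheta^{sp}h(\vartheta R)$. To treat $E$, let $n<\infty$. Since $n^{-1}=\delta^{N+1}$ and $2s\le1$, Chebyshev's inequality gives
\[
\big|\{|u|>n\delta^s/2\}\big|\le4M^2n^{-2}\delta^{-2s}\le4M^2n^{-1}\delta^N\le4M^2n^{-1}R^N .
\]
If $n\ge8M^2/c_0$, this is at most half of $|\Om\cap B(x,2R)|$ for every $x\in\Om$. Then \eqref{obs}, with radius $2R$, bounds the contribution of $E$ by $CQ(2R)$. If $n<8M^2/c_0$, then $R>\delta\ge1/C_M$ and $\Phi(z)\le C_Mz^2$, so $\int_\Om\Phi(u/R^s)\,dx\le C_MR$. This proves \eqref{thin}.

{\bf Step 3.} For $x\in\Om_R$ the set $\Om_{\vartheta R}\cap B(x,2R)$ has measure at least $c_0\vartheta R^N$, by \eqref{geom}. For $y$ in this set,
\[
\Phi(u(x)/R^s)\le C\Phi(u(y)/R^s)+C\Phi(Du(x,y)).
\]
Average in $y$, integrate over $x\in\Om_R$, and use \eqref{thin}. The result is
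\[
h(R)\le C_1\vartheta^{sq-1}h(\vartheta R)+\vartheta^{-1}\big(CQ(2R)+C_MR\big),
\]
with $C_1$ independent of $\vartheta$ and $M$. As $\gamma<sq-1$, we can fix $\vartheta$ with $C_1\vartheta^{sq-1}\le\vartheta^\gamma$. Since $h$ is bounded, iteration yields
\[
h(R)\le C\sum_{j\ge0}\vartheta^{j\gamma}Q(2\vartheta^jR)+C_MR .
\]
For $\rho<2R$,
\[
\sum_{j:\ \rho<2\vartheta^jR}\vartheta^{j\gamma}\Big(\frac\rho{2\vartheta^jR}\Big)^N=\Big(\frac\rho{2R}\Big)^\gamma\sum_{j:\ \rho<2\vartheta^jR}\Big(\frac\rho{2\vartheta^jR}\Big)^{N-\gamma}\le C\Big(\frac\rho{R}\Big)^\gamma .
\]
We take $R=4r$ and conclude by the second inequality in \eqref{QH}.
\end{proof}

\subsection{Smoothing the states}

\begin{lemma}\label{smooth}
For $0<r\le1$ there are a Lipschitz function $S_ru\in V$ and a function $G\ge0$ on $\Om$ with the following properties. Except in case {\rm(R2)}, $S_ru=0$ where $d\le\delta+r$. In all cases,
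\begin{gather}
|u-S_ru|\le Cr^sG,\qquad|DS_ru(x,y)|\le C(\rho/r)^{1-s}G(x)\quad\mbox{if }\rho<r,\label{S1}\\
\int_\Om\Phi(G)\,dx\le CH(r)+C_Mr,\label{S2}\\
\|u-S_ru\|\le C_Mr^s,\qquad|DS_ru|\le C_Mr^{-s-N/2}.\label{S3}
\end{gather}
\end{lemma}

\begin{proof}
For $x,y\in\Om$ put
\[
k(x,y):=\frac{(r-|x-y|)_+}{\int_\Om(r-|x-y'|)_+\,dy'},\qquad\bar u(x):=\int_\Om k(x,y)u(y)\,dy .
\]
The denominator is at least $cr^{N+1}$ by \eqref{geom}, and its Lipschitz constant is at most $Cr^N$. Hence $k(x,\cdot)$ is a probability density which vanishes outside $B(x,r)$, and
\[
k\le Cr^{-N},\qquad|k(x,y)-k(x',y)|\le Cr^{-N-1}|x-x'| .
\]
Let $\zeta:=\min\{1,(d-\delta-r)_+/r\}$ and define
\[
S_ru:=\zeta\bar u,\qquad G(x):=r^{-N-s}\int_{\Om\cap B(x,2r)}|u(x)-u(y)|\,dy+r^{-s}|u(x)|\,\mathbf 1_{\Om_{\delta+3r}}(x).
\]
In case (R2) we take $\zeta:=1$ instead, and omit the second term of $G$.

By the Cauchy--Schwarz inequality, $|\bar u|\le C_Mr^{-N/2}$ and the Lipschitz constant of $\bar u$ is at most $C_Mr^{-N/2-1}$. The same bounds hold for $S_ru$ on $\Lambda$. This gives $S_ru\in V$ and the second estimate in \eqref{S3}.

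The first estimate in \eqref{S1} follows from $|u-S_ru|\le|u-\bar u|+(1-\zeta)|u|$. For the second, let $x,x'\in\Om$ with $|x-x'|<r$. Then
\[
|\bar u(x)-\bar u(x')|=\Big|\int_\Om\big(k(x,y)-k(x',y)\big)\big(u(y)-u(x)\big)\,dy\Big|\le C|x-x'|r^{s-1}G(x).
\]
If $\zeta(x)\ne\zeta(x')$, then $x\in\Om_{\delta+3r}$, and so $|\bar u(x)|\le Cr^sG(x)$. Therefore
\[
|S_ru(x)-S_ru(x')|\le|\bar u(x)-\bar u(x')|+|\zeta(x)-\zeta(x')||\bar u(x)|\le C|x-x'|r^{s-1}G(x).
\]
In case (F), if $|x-x'|<r$ and one of the points lies outside $\Om$, then $S_ru$ vanishes at both. This proves \eqref{S1}.

By Jensen's inequality, the first term of $G$ contributes at most $CQ(2r)$ to $\int_\Om\Phi(G)\,dx$. Thus \eqref{S2} follows from \eqref{QH} and Lemma \ref{hardy}. Finally, $G^2\le1+C\Phi(G)$ gives $\|G\|\le C_M$, and hence the first estimate in \eqref{S3}.
\end{proof}

\subsection{Decay of the energy at small distances}

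\begin{proposition}\label{decay}
There is $\tau\in(0,\gamma/2]$, depending only on $\Om,s,p,\alpha,\beta$, such that
\begin{equation}\label{weighted}
\int\rho^{-\tau}\Phi(Du)\,d\nu\le C_M .
\end{equation}
Moreover, for $0<r\le1$,
\begin{equation}\label{approx}
\int\Phi(Du-DS_ru)\,d\nu\le C_Mr^\tau .
\end{equation}
\end{proposition}

\begin{proof}
{\bf Step 1.} Let $r\le1$ and test the equation with $v:=u-S_ru$. This gives
\[
\int_{\{\rho<r\}}Ka(Du)Du\,d\nu=\int_{\{\rho<r\}}Ka(Du)DS_ru\,d\nu-\int_{\{\rho\ge r\}}Ka(Du)Dv\,d\nu+\langle f-u,v\rangle .
\]
By \eqref{S1} and $\gamma\le\min\{s,1-s\}$,
\begin{equation}\label{both}
|DS_ru|\,\mathbf 1_{\{\rho<r\}}+|Dv|\,\mathbf 1_{\{\rho\ge r\}}\le C\,m(\rho/r)\big(G(x)+G(y)\big).
\end{equation}
Lemma \ref{phi}(b) with $\eta=1$ therefore bounds the two integrals on the right by
\[
C\int m(\rho/r)\big(\Phi(Du)+\Phi(G(x))+\Phi(G(y))\big)\,d\nu .
\]
Using \eqref{polar}, \eqref{S2} and \eqref{S3}, we arrive at
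\begin{equation}\label{hole}
\int_{\{\rho<r\}}\Phi(Du)\,d\nu\le C_0H(r)+C_M\min\{1,r^\gamma\},
\end{equation}
with $C_0$ independent of $M$. By \eqref{energy} this also holds for $r>1$.

{\bf Step 2.} Let $\tau:=\min\{\gamma/2,\gamma/(8C_0)\}$. For $\eta>0$ the quantity
\[
W_\eta:=\int\max\{\rho,\eta\}^{-\tau}\Phi(Du)\,d\nu
\]
is finite. Multiply \eqref{hole} by $r^{-\tau-1}$ and integrate over $r>\eta$. By Tonelli's theorem the left side becomes $W_\eta/\tau$. For $r>\eta$ we have $r^{-\tau}\le\max\{\rho,\eta\}^{-\tau}\max\{1,\rho/r\}^{\tau}$. Since $\tau\le\gamma/2$, it follows that
\[
\int_\eta^\infty m(\rho/r)r^{-\tau}\frac{dr}r\le\max\{\rho,\eta\}^{-\tau}\int_0^\infty m(t)^{1/2}\frac{dt}t=\frac4\gamma\max\{\rho,\eta\}^{-\tau}.
\]
Hence $W_\eta/\tau\le4C_0W_\eta/\gamma+C_M\le W_\eta/(2\tau)+C_M$. Letting $\eta\to0$ proves \eqref{weighted}.

{\bf Step 3.} Since $m(\rho/r)\le(r/\rho)^\tau$, \eqref{weighted} shows that $H(r)$ and $\int_{\{\rho<r\}}\Phi(Du)\,d\nu$ are at most $C_Mr^\tau$. By \eqref{both} and Lemma \ref{phi}(a),
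\[
\Phi(Dv)\le C\Phi(Du)\mathbf 1_{\{\rho<r\}}+C\,m(\rho/r)\big(\Phi(G(x))+\Phi(G(y))\big).
\]
Now \eqref{approx} follows from \eqref{polar} and \eqref{S2}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T-reg}]
Set $\sigma:=\tau/(3p)$, so that $2\sigma<\min\{s,1-s\}$. For $\rho<1$, Lemma \ref{phi}(c) with $\lambda=\rho^{3\sigma}$ gives
\[
\rho^{-4\sigma}|Du|^2\le\rho^{2\sigma}+C\rho^{-\tau}\Phi(Du).
\]
We integrate this using \eqref{tail} and \eqref{weighted}, and use \eqref{tail} again on $\{\rho\ge1\}$. We obtain
\begin{equation}\label{high}
\int\rho^{-4\sigma}|Du|^2\,d\nu\le C_M .
\end{equation}
Together with $\|u\|\le M$ this proves the theorem, and the same bound for $u_{\eps,\infty}$.
\end{proof}

\section{Proof of Theorem \ref{T-err}}\label{s:err}

From now on $u=u(\kappa)$ again. We compare both $u_{\eps,n}$ and $u$ with $u_{\eps,\infty}$.

\subsection{The error due to the truncation}

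We do not know that $u_{\eps,n}\in W^{s,p}$, so we cannot use it as a test function in the equation for $u_{\eps,\infty}$. We compare the energies of the smoothed states instead.

\begin{proposition}\label{P-n}
There is $\theta>0$, depending only on $\Om,s,p,\alpha,\beta$, such that for $\eps\in(0,1]$ and $n\in\NN$, with $\chi=\chi_{\eps,n}$,
\[
\|u_{\eps,n}-u_{\eps,\infty}\|^2_{W^{s,2}(\Lambda)}+\int|\chi Du_{\eps,n}-Du_{\eps,\infty}|^p\,d\nu+\int(1-\chi)\Phi_{\eps,n}(Du_{\eps,n})\,d\nu\le C_Mn^{-2\theta}.
\]
\end{proposition}

\begin{proof}
We use the index $1$ for the parameters $(\eps,n)$ and the index $2$ for $(\eps,\infty)$. Let $r:=\delta_n$ and $v_i:=S_ru_i$. Then $v_1\in X_\infty$ and $v_2\in X_n$. In case (R3) the latter holds because $v_2=0$ where $d\le\delta_n$. By \eqref{S3},
\[
|Dv_i|\le C_Mn^{\frac{s+N/2}{N+1}}\le C_Mn^{3/4}.
\]
The left side of the asserted inequality is always at most $C_M$, by \eqref{energy}, \eqref{high} and Lemma \ref{phi}(c). We may therefore assume that $n$ is so large that $|Dv_i|\le n/2$. Then $\mathcal J_1(v_i)=\mathcal J_2(v_i)$ for $i=1,2$.

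By convexity and Lemma \ref{phi}(b),
\[
\Phi_i(Dv_i)-\Phi_i(Du_i)\le a_i(Dv_i)(Dv_i-Du_i)\le C\eta\,\Phi_i(Dv_i)+C\eta^{1-p}\Phi_i(Dv_i-Du_i).
\]
Take $\eta=r^{\tau/p}$. From \eqref{energy}, \eqref{approx} and \eqref{S3} we get $\mathcal J_i(v_i)\le\mathcal J_i(u_i)+C_Mr^{\tau/p}$. Since $\mathcal J_1(u_1)\le\mathcal J_1(v_2)=\mathcal J_2(v_2)$, it follows that
\[
\mathcal J_2(v_1)=\mathcal J_1(v_1)\le\mathcal J_2(u_2)+C_Mr^{\tau/p}.
\]
Integrating Lemma \ref{phi}(d) gives $\Phi_2(w)-\Phi_2(z)-a_2(z)(w-z)\ge c|w-z|^p$. Combining this with the equation for $u_2$, tested with $v_1-u_2$, we find
\begin{equation}\label{v1}
\tfrac12\|v_1-u_2\|^2+c\int|Dv_1-Du_2|^p\,d\nu\le\mathcal J_2(v_1)-\mathcal J_2(u_2)\le C_Mr^{\tau/p}.
\end{equation}

We now pass from $v_1$ to $u_1$. Where $\chi=1$ we have $|Du_1-Dv_1|\le2n$. Where $\chi=0$ we have $|Dv_1|\le\frac12|Du_1|\le|Du_1-Dv_1|$. In both situations Lemma \ref{phi}(a),(c) gives
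\[
|\chi Du_1-Dv_1|^p+(1-\chi)\Phi_1(Du_1)\le C\Phi_1(Du_1-Dv_1).
\]
Let $\mu:=\tau/(p(N+1))$. By \eqref{approx}, \eqref{S3} and \eqref{v1}, the two integrals in the statement and $\|u_1-u_2\|^2$ are at most $C_Mn^{-\mu}$.

Finally, by \eqref{high} and \eqref{tail}, for every $t>0$,
\[
\int|Du_1-Du_2|^2\,d\nu\le C_Mt^{4\sigma}+C_Mt^{-2s}n^{-\mu}.
\]
Choosing $t^{4\sigma+2s}=n^{-\mu}$ proves the proposition with $\theta:=\mu\sigma/(s+2\sigma)\le\mu/2$.
\end{proof}

\subsection{The error due to the parameter $\eps$}

\begin{proposition}\label{P-eps}
Let $\eps\in(0,1]$ and $e:=u_{\eps,\infty}-u$. Then
\[
\|e\|^2+\int|De|^p\,d\nu\le C_M\,\omega_p(\eps)^2,\qquad\int|De|^2\,d\nu\le C_M\,\eps^{\min\{1,4/p\}}\ell_\eps .
\]
\end{proposition}

\begin{proof}
Write $z=Du$, $w=Du_{\eps,\infty}$, $a=a_{\eps,\infty}$ and $b=b_{\eps,\infty}$. By Theorem \ref{T-reg}, $u\in X_\infty$, so $e$ is a test function for both equations. Subtracting them, we get
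\[
\|e\|^2+\int K\big(a(w)-a(z)\big)De\,d\nu=-\int K\big(b(z)-|z|^{p-2}\big)z\,De\,d\nu .
\]
By Lemma \ref{phi}(e) and Young's inequality, the right side is at most
\[
\frac14\int Kb(z)|De|^2\,d\nu+CT,\qquad T:=\eps^2\int(\eps+z^2)^{\frac{p-6}2}z^2\,d\nu .
\]
Lemma \ref{phi}(d) lets us absorb the first term, and yields $\|e\|^2+\int|De|^p\,d\nu\le CT$.

Let $A:=\{\eps^{1/(4\sigma)}\le\rho\le\eps^{-1/(4\sigma)}\}$. By \eqref{tail}, \eqref{high} and $4\sigma\le2s$,
\begin{equation}\label{A}
\nu(A)\le C\ell_\eps,\qquad\int_{A^c}(z^2+w^2)\,d\nu\le C_M\eps .
\end{equation}
If $p\le4$, then
\[
T\le\eps^{p/2}\int\min\{1,z^2/\eps\}\,d\nu\le C_M\eps^{p/2}\ell_\eps .
\]
If $p>4$, then $T\le C\eps^2\int(z^2+|z|^{p-4})\,d\nu$, and we show that this integral is at most $C_M$. For $z^2$ this follows from Theorem \ref{T-reg}. For $|z|^{p-4}$ on $\{\rho\ge1\}$ it follows from \eqref{tail} and \eqref{poinc}. On $\{\rho<1\}$, comparing $|z|$ with $\rho^{\tau/p}$ gives
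\[
|z|^{p-4}\le\rho^{\tau(p-4)/p}+\rho^{-\tau}|z|^p,
\]
and we use \eqref{tail} and \eqref{weighted}. This proves the first assertion.

By \eqref{A} and H\"older's inequality,
\[
\int|De|^2\,d\nu\le C_M\eps+C_M\ell_\eps^{1-2/p}\omega_p(\eps)^{4/p},
\]
which gives the second.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T-err}]
Combine Propositions \ref{P-n} and \ref{P-eps} by the triangle inequality. For \eqref{err2}, note that $\omega_p(\eps)\le\eps^{\min\{1/2,2/p\}}\ell_\eps^{1/2}$.
\end{proof}

\section{Proof of Theorem \ref{T-ocp}}\label{s:ocp}

The total variation gives strong compactness of the controls only in $\Om$, whereas the operator also involves their values elsewhere. We therefore need continuity of the states under weak$^\star$ convergence. For the fractional $p$-Laplacian, weak convergence of the states is known from \cite{BE}. Proposition \ref{decay} gives a short proof of strong convergence in all our cases.

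\begin{lemma}\label{cont}
Let $\kappa_k$ be even with $\alpha\le\kappa_k\le\beta$, and let $\kappa_k\weak\kappa$ in $L^\infty(\RR^N)$. Then $u(\kappa_k)\to u(\kappa)$ strongly in $X$. For fixed $\eps\in(0,1]$ and $n\in\NN$, also $u_{\eps,n}(\kappa_k)\to u_{\eps,n}(\kappa)$ strongly in $X_n$.
\end{lemma}

\begin{proof}
Call the states $v_k$. Let $q=p$ in the first situation and $q=2$ in the second. In this proof constants may depend on $\eps,n,M$, so that $\Phi(z)$ is comparable to $|z|^q$. By \eqref{energy}, \eqref{poinc} and Theorem \ref{known}(c), every subsequence of $(v_k)$ has a further subsequence converging in $L^q(\Om)$ to some $v$. By \eqref{weighted} and \eqref{tail},
\[
\int|Dv_k-Dv_j|^q\,d\nu\le Cr^\tau+Cr^{-sq}\|v_k-v_j\|_{L^q(\Om)}^q\qquad\mbox{for all }r>0 .
\]
So this subsequence converges to $v$ in $X$, respectively in $X_n$.

Since $a$ is continuous and $|a(z)|\le C|z|^{q-1}$, we have $a(Dv_k)D\varphi\to a(Dv)D\varphi$ in $L^1(\nu)$ for every test function $\varphi$. By Fubini's theorem, $\kappa_k(x-y)\weak\kappa(x-y)$ in $L^\infty(\nu)$. We can thus pass to the limit in \eqref{weakform}, and $v$ is the state for $\kappa$. By uniqueness the whole sequence converges.
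\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T-ocp}]
Put $j(\kappa):=\mathbb I(\kappa,u(\kappa))$ and $j_{\eps,n}(\kappa):=\mathbb I(\kappa,u_{\eps,n}(\kappa))$. A minimizing sequence for either functional has bounded total variation and a weakly$^\star$ convergent subsequence in $L^\infty(\RR^N)$. By \eqref{BV} and Lemma \ref{cont}, the limit belongs to $\Aad$ and is a minimizer.

(a) By \eqref{energy} and \eqref{err1}, for all $\kappa\in\Aad$,
\[
|j_{\eps,n}(\kappa)-j(\kappa)|\le2M\|u_{\eps,n}(\kappa)-u(\kappa)\|\le C_M\big(\omega_p(\eps)+n^{-\theta}\big).
\]
The minima of $j_{\eps,n}$ and $j$ therefore differ by at most the same amount. Applying the inequality once more, to $\kappa^\star_{\eps,n}$, gives \eqref{value}. In particular the total variations of the optimal controls are bounded. The states are bounded by Theorem \ref{T-reg}.

(b) The subsequence exists because $\Aad$ is bounded in $L^\infty(\RR^N)$. By \eqref{BV}, $\kappa_\star\in\Aad$ and $\kappa^\star_{\eps,n}\to\kappa_\star$ in $L^1(\Om)$. By Lemma \ref{cont}, $u(\kappa^\star_{\eps,n})\to u_\star$ in $X$. From \eqref{BV} and \eqref{value} we get
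\[
j(\kappa_\star)\le\lim j(\kappa^\star_{\eps,n})=\mathbb I_\star .
\]
Hence $\kappa_\star$ is optimal and equality holds. Since the first term of the cost converges, so does the second. This is \eqref{c2}.

Estimate \eqref{err1} is uniform in the control. Combining it with $u(\kappa^\star_{\eps,n})\to u_\star$ in $X$, we obtain \eqref{c3} and $u^\star_{\eps,n}\to u_\star$ in $L^2(\Om)$. The identity in \eqref{energy} then gives \eqref{c4}. Finally, let $e=u^\star_{\eps,n}-u_\star$. By \eqref{high} and \eqref{tail},
\[
\int\rho^{-2\sigma}|De|^2\,d\nu\le C_Mr^{2\sigma}+Cr^{-2s-2\sigma}\|e\|^2\qquad\mbox{for all }r>0 .
\]
Passing to the limit along the subsequence and then letting $r\to0$ proves \eqref{c1}.
\end{proof}

\section{Proof of Theorem \ref{T-sharp}}\label{s:sharp}

By Proposition \ref{P-n}, parts (a) and (b) are statements about $e:=u_{\eps,\infty}-u$. In particular $\mathbb E_{\eps,n}\to\|e\|^2+\int|De|^p\,d\nu$ as $n\to\infty$. We write $z=Du$, $w=Du_{\eps,\infty}$, $a=a_{\eps,\infty}$ and $g(t):=a(t)t-|t|^p\ge0$. By Lemma \ref{phi}(e),
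\begin{equation}\label{g}
g(t)\ge c\,\eps|t|^{p-2}\qquad\mbox{for }|t|\ge\sqrt\eps/8 .
\end{equation}

\begin{lemma}\label{low}
We have $\int Kg(w)\,d\nu\le p\|f\|\,\|e\|$.
\end{lemma}

\begin{proof}
By convexity, $|w|^p\ge|z|^p+p|z|^{p-2}z\,De$. The equation for $u$ then gives
\[
\int K|w|^p\,d\nu\ge\langle f-u,u\rangle+p\langle f-u,e\rangle .
\]
Subtracting this from $\int Ka(w)w\,d\nu=\langle f-u_{\eps,\infty},u_{\eps,\infty}\rangle$, we get
\[
\int Kg(w)\,d\nu\le-\big\langle(p-1)(f-u)+u_{\eps,\infty},\,e\big\rangle .
\]
The lemma follows from \eqref{energy}.
\end{proof}

Next we construct states for which $|Du|$ has size $\sqrt\eps$ on many scales.

\begin{lemma}\label{example}
There is $\lambda\in(0,\frac12]$, depending only on $\Om$ and $s$, such that the following holds for all small $\eps$ and all $L\in\NN$. Put $r_j:=\lambda^j\eps^{(p-2)/(4s)}$. There is $f$ with $|f|\le C\eps^{p/4}\lambda^{-s(L-1)}$ whose state $u$ belongs to $\mathcal D(\Om)$ and satisfies
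\begin{equation}\label{ex1}
|u|\le C\eps^{p/4},\qquad|Du|\le C\sqrt\eps,\qquad\int|Du|\,d\nu\le CL\sqrt\eps .
\end{equation}
Moreover, for $0\le j<L$ there are sets $E_j\subset\{r_j<\rho<2r_j\}$ with $\nu(E_j)\ge c$ on which $|Du|\ge\sqrt\eps/4$.
\end{lemma}

\begin{proof}
Fix a ball $B$ and $\psi\in\mathcal D(\Om)$ with $\psi=1$ on the concentric ball $2B$. Set
\[
\phi_j(x):=r_j^s\,\psi(x)\sin(x_1/r_j),\qquad u:=\sqrt\eps\sum_{j=0}^{L-1}\phi_j .
\]
We have $|\nabla^k\phi_j|\le Cr_j^{s-k}$ for $k=0,1,2$, and so
\begin{equation}\label{Dphi}
|D\phi_j|\le C\min\{(\rho/r_j)^{1-s},(r_j/\rho)^s\}.
\end{equation}
Summing geometric series and using \eqref{tail}, we obtain \eqref{ex1}.

Let $\mathbf e_1$ be the first coordinate vector and
\[
E_j:=\Big\{(x,y):\ x\in B,\ \dist(x_1/r_j,2\pi\mathbb Z)<\tfrac1{10},\ \big|y-x-\tfrac\pi2r_j\mathbf e_1\big|<\tfrac14r_j\Big\}.
\]
On $E_j$ we have $r_j<\rho<2r_j$ and $\sin(y_1/r_j)-\sin(x_1/r_j)\ge\frac45$. For small $\eps$, therefore, $\nu(E_j)\ge c$ and $|D\phi_j|\ge\frac25$ on $E_j$. By \eqref{Dphi}, $\sum_{i\ne j}|D\phi_i|\le C(\lambda^s+\lambda^{1-s})$ on $E_j$. We fix $\lambda$ so that this is at most $\frac3{20}$. Then $|Du|\ge\sqrt\eps/4$ on $E_j$.

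It remains to bound $\mathcal L(\kappa,u)(x)$ for $x\in\Om$. Let $r:=r_{L-1}$. By \eqref{ex1}, the region $\rho\ge r$ contributes at most $C\eps^{(p-1)/2}r^{-s}$ to \eqref{op}. If $d(x)<r$ and $\eps$ is small, the region $\rho<r$ contributes nothing. If $d(x)\ge r$, we use that $\kappa$ is even and pair the points $y=x\pm h$, $|h|<r$. With $A_\pm:=u(x)-u(x\pm h)$, the bounds $|\nabla^ku|\le C\sqrt\eps\,r^{s-k}$ for $k=1,2$ give
\[
\big||A_+|^{p-2}A_++|A_-|^{p-2}A_-\big|\le(p-1)\max_\pm|A_\pm|^{p-2}\,|A_++A_-|\le C\eps^{\frac{p-1}2}r^{sp-p-s}|h|^p .
\]
Integration against $|h|^{-N-sp}$ over $|h|<r$ gives $C\eps^{(p-1)/2}r^{-s}$ again.

Thus the truncated integrals in \eqref{op} converge, and they are uniformly bounded by $C\eps^{(p-1)/2}r^{-s}=C\eps^{p/4}\lambda^{-s(L-1)}$. Multiply them by $\varphi\in X$, integrate over $\Om$, symmetrize in $(x,y)$, and pass to the limit. This shows that $u$ is the state for $f:=u+\mathcal L(\kappa,u)$, and $f$ has the stated bound.
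\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T-sharp}]
{\bf Step 1: part (a).} If $z=0$ a.e., then $u$ is constant and the equation gives $f=u$, which is excluded. So $\nu\{|z|>2t\}>0$ for some $t>0$. By Proposition \ref{P-eps}, $w\to z$ in $L^p(\nu)$ as $\eps\to0$. Hence $\nu\{|w|>t\}$ stays bounded away from zero for small $\eps$. Now \eqref{g} and Lemma \ref{low} give $\|e\|\ge c\,\eps$.

{\bf Step 2: the last assertion of (b).} Take $L=1$ in Lemma \ref{example}, so that $\|f\|\le C\eps^{p/4}\le1$ for small $\eps$. Let $\eta>0$ be a small constant. We may assume $\|e\|\le\eta\,\eps^{p/4}$. Then \eqref{tail} gives
\[
\int_{E_0}|De|^2\,d\nu\le Cr_0^{-2s}\|e\|^2\le C\eta^2\eps .
\]
If $\eta$ is small enough, Chebyshev's inequality shows that $|w|\ge\sqrt\eps/8$ on a subset of $E_0$ of measure at least $\nu(E_0)/2$. By \eqref{g} and Lemma \ref{low}, $c\,\eps^{p/2}\le C\eps^{p/4}\|e\|$, as required.

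{\bf Step 3: the first assertion of (b).} Take the largest $L$ with $\lambda^{-s(L-1)}\le\eps^{-p/8}$. Then $L$ is comparable to $\ell_\eps$, and $\|f\|\le1$ for small $\eps$. Testing the equations for $u_{\eps,\infty}$ and $u$ with $u$ and subtracting, we get
\begin{equation}\label{id}
\int Kg(z)\,d\nu=\int K\big(a(z)-a(w)\big)z\,d\nu-\langle e,u\rangle .
\end{equation}
The sets $E_j$ are disjoint, so the left side is at least $c\,\eps^{p/2}\ell_\eps$ by \eqref{g}. Put $Y:=|De|/\sqrt\eps$ and $Z:=|z|/\sqrt\eps$. By \eqref{ex1} and Proposition \ref{P-eps} with $M=1$,
\[
Z\le C,\qquad\int(Z+Y^p)\,d\nu\le C\ell_\eps,\qquad|\langle e,u\rangle|\le C\eps^{p/2}\ell_\eps^{1/2}.
\]
Since $0\le a'(t)\le(p-1)(\eps+t^2)^{(p-2)/2}$ and $Z\le C$, we have
\[
|a(z)-a(w)|\le C\eps^{(p-1)/2}(Y+Y^{p-1}).
\]
For every $\eta>0$ there is $C_\eta$ such that
\[
Y+Y^{p-1}\le\eta(1+Y^p)+C_\eta\min\{Y^2,Y^p\}.
\]
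Indeed, the first term on the right suffices when $Y$ is small or large, and the second suffices in between. Dividing \eqref{id} by $\eps^{p/2}$, we obtain
\[
c\,\ell_\eps\le C\eta\,\ell_\eps+C\,C_\eta\int\min\{Y^2,Y^p\}\,d\nu+C\ell_\eps^{1/2}.
\]
We fix $\eta$ small and then take $\eps$ small. It follows that
\[
\int|De|^2\,d\nu\ge c\,\eps\ell_\eps,\qquad\int|De|^p\,d\nu\ge c\,\eps^{p/2}\ell_\eps .
\]
This completes (b).

{\bf Step 4: part (c).} In this step constants may also depend on $\kappa$. By Theorem \ref{known}(b), $u\not\equiv1$. Hence, by \eqref{energy},
\[
m_0:=\int_\Om(1-u)\,dx=\|1-u\|^2+\langle1-u,u\rangle>0 .
\]
For $0<r\le1$ let $\zeta:=\min\{1,(d-r)_+/r\}\in X_n$. We have $|D\zeta|\le\min\{1,\rho/r\}\rho^{-s}$, and $D\zeta=0$ unless $x$ or $y$ lies in $\Om_{2r}$. By \eqref{polar} and \eqref{geom},
\[
\int|D\zeta|\,d\nu\le Cr^{1-s},\qquad\int|D\zeta|^2\,d\nu\le Cr^{1-2s}.
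\]
If $r$, $\eps$ and $1/n$ are small, then \eqref{weakform} and \eqref{err1} give
\[
\int K\,a_{\eps,n}(Du_{\eps,n})D\zeta\,d\nu=\langle1-u_{\eps,n},\zeta\rangle\ge m_0/2 .
\]
The set $\{\chi_{\eps,n}=1\}$ contributes at most $Cn^{p-1}r^{1-s}$ to this integral. Choose $r^{1-s}=c_1n^{1-p}$, with a constant $c_1$ so small that this contribution is at most $m_0/4$. On the remaining set we use $b_{\eps,n}\le Cn^{p-2}$ and the Cauchy--Schwarz inequality, and find
\[
(m_0/4)^2\le Cn^{p-2}r^{1-2s}\int(1-\chi_{\eps,n})\Phi_{\eps,n}(Du_{\eps,n})\,d\nu\le Cn^{\frac{sp-1}{1-s}}\,\mathbb E_{\eps,n}.
\]
This proves (c).
\end{proof}

\end{document}
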